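# Sharp Bounds on the Gain from Higher-Degree Extrapolation for Monotone Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Polynomial predictors of two fixed degrees $1\le d<D$ are compared on the same linear complementarity problem with an $n\times n$ positive semidefinite matrix. The predictors are polynomials in the homotopy parameter and must stay in a Euclidean neighborhood of the central path during the whole step. The lower degree is allowed a slightly wider neighborhood. It is proved that the best speedup of degree $D$ over the short-step method is at most a constant times the best speedup of degree $d$ raised to the power $(1+1/d)(1-1/(2D))$. This exponent is exact for every pair of degrees. In particular, quadratic prediction can save a factor of order $n^{1/6}$ over linear prediction, and never more. Up to a logarithmic factor, the extremal gain is attained by an algorithm that extrapolates its past iterates and takes one Newton step per iteration.

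## 1. INTRODUCTION

Given $q\in\mathbb R^n$ and a matrix $M$ with $x^TMx\ge0$ for all $x\in\mathbb R^n$, the monotone linear complementarity problem (LCP) asks for a solution of

$$y=Mx+q,\qquad (x,y)\ge0,\qquad x^Ty=0 .$$

Continuation methods follow the central path, on which $x_iy_i=\mu$ for all $i$. The short-step method of Kojima, Mizuno, and Yoshise [6] lowers $\mu$ from $\mu_0$ to $\mu_*$ in a number of steps of order

$$T=1+\sqrt n\,L,\qquad L=\log(\mu_0/\mu_*).$$

Ding and Li [5] added a tangent predictor. Ding [4] replaced it by linear extrapolation and obtained a better constant. He closed with two proposals: to extrapolate before every Newton step, and to extrapolate quadratically, because the equations of the path are quadratic. We determine how much such changes can gain.

Linear prediction is well understood. For linear programs its cost is described by the curvature integral of Sonnevend, Stoer, and Zhao [10, 13]; see also [9]. Allamigeon et al. [1] measure a problem by the number of segments needed to follow its path, and Dadush et al. [2] study this measure in the Euclidean neighborhood. Lower bounds on specially built problems appear in [3, 11]. Higher-degree predictors have been analyzed through worst-case upper bounds, as in [8], and large experimental gains of quadratic over linear extrapolation are reported for polynomial homotopies in [12]. We know of no earlier sharp comparison of two positive degrees that holds on each individual problem.

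Let $N_d$ be the least number of polynomial arcs of degree $d$ in $\mu$ needed to follow the path within a Euclidean neighborhood. The arcs may be chosen with full knowledge of the problem. Put

$$\alpha=\frac{2D-1-d}{(d+1)(2D-1)},\qquad 1\le d<D. \tag{1}$$

Our main result, Theorem 4.1, states that every strictly feasible monotone LCP satisfies

$$N_d\le C\,T^{\alpha}N_D^{1-\alpha},\qquad N_d\le C\,n^{\alpha/2}N_D .$$

Here degree $d$ is given a slightly wider neighborhood, and $C$ depends only on the degrees and the widths. Theorem 5.1 shows that neither exponent can be lowered. The following table omits constant factors.

| $d$ | $D$ | bound on the speedup $T/N_D$ | largest gain $N_d/N_D$ |
|---|---|---|---|
| 1 | 2 | $(T/N_1)^{3/2}$ | $n^{1/6}$ |
| 1 | 3 | $(T/N_1)^{5/3}$ | $n^{1/5}$ |
| 2 | 3 | $(T/N_2)^{5/4}$ | $n^{1/10}$ |

Thus a problem that needs of order $T$ linear steps needs as many for every fixed degree. On the other hand, counting orders of accuracy suggests a gain of only $n^{1/4}/n^{1/6}=n^{1/12}$ from quadratic prediction. The true gain is larger because an arc of degree $D$ can satisfy the quadratic path equations up to an error of order $2D$, rather than $D+1$.

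Section 2 describes an extrapolation algorithm of any degree, and Section 3 shows that $N_d$ essentially measures its cost. Section 4 proves the lower bound, together with a version for an arbitrary parameter. Section 5 contains the examples, and Section 6 some final remarks.

## 2. THE ALGORITHM

We assume throughout:

(i) $M$ is positive semidefinite, not necessarily symmetric.

(ii) The affine space $\mathcal A=\{(x,y):y=Mx+q\}$ contains a positive point.

Products, quotients, and roots of vectors are taken componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. The *residual* of $z=(x,y)$ at $\mu$ is $xy-\mu e$. For $0<\theta<1$ let

$$S(\theta,\mu)=\{(x,y)\in\mathcal A:\ (x,y)>0,\ \|xy-\mu e\|\le\theta\mu\}.$$

We use two known facts; see [6] and [4, Lemma 3.1 and the proof of Proposition 3.3].

- For each $\mu>0$ there is a unique positive point of $\mathcal A$ with residual zero, the *central point*.
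- If $\theta\le\frac12$, one Newton step for $xy=\mu e$, $y=Mx+q$ maps $S(\theta,\mu)$ into $S(\theta^2,\mu)$.

An *arc of degree $d$ and width $\theta$* on $[a,b]\subset(0,\infty)$ is a polynomial $z(\mu)$ of degree at most $d$ such that $z(\mu)\in S(\theta,\mu)$ for all $\mu\in[a,b]$. Let $N_d(\theta)$ be the least number of intervals in a partition of $I=[\mu_*,\mu_0]$ such that each interval carries such an arc. Consecutive arcs need not meet, so corrector steps are free. The central point at $a$ is a constant arc on $[a,(1+\theta/\sqrt n)a]$. Hence

$$N_d(\theta)\le CT. \tag{2}$$

Here and below, $C$ and $c$ are positive constants that depend only on the degrees and widths involved.

Fix $d\ge1$ and a number $\theta=\theta_d\le\frac14$, to be specified in Proposition 3.2. Given $z^0\in S(\theta^2,\mu_0)$, the algorithm proceeds as follows.

**Step 0:** Set $h_0=\theta^2\mu_0/(d\sqrt n)$ and $k=0$. For $j=1,\dots,d$ set $\mu_{-j}=\mu_0+jh_0$ and $z^{-j}=z^0$.

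**Step 1:** Form the polynomial $Z_k$ of degree at most $d$ with $Z_k(\mu_j)=z^j$ for $k-d\le j\le k$.

**Step 2:** Let $h_{k+1}$ be the largest $h\le\min\{2h_k,\mu_k/2\}$ for which $Z_k$ is an arc of width $\theta$ on $[\mu_k-h,\mu_k]$. Set $\mu_{k+1}=\mu_k-h_{k+1}$.

**Step 3:** Obtain $z^{k+1}$ by one Newton step from $Z_k(\mu_{k+1})$ with target $\mu_{k+1}$.

**Step 4:** Set $k:=k+1$. Stop if $\mu_k\le\mu_*$, and otherwise return to Step 1.

Let $K_d$ be the number of iterations. Note that $z^j\in S(2\theta^2,\mu_j)$ for all $j\ge-d$.

REMARK 1. Step 2 requires a root of a scalar polynomial of degree at most $4d$, as in the adaptive rule of Mizuno, Todd, and Ye [7]. We assume exact arithmetic. Since $Z_k(\mu)$ is an affine combination of points of $\mathcal A$, it lies in $\mathcal A$ for every degree.

REMARK 2. In each cycle of Ding's method, the segment from the current point to the extrapolated point is an arc of degree $1$ and width $\frac13$, by the estimates in [4, Section 3]. So that method needs at least $N_1(\frac13)$ cycles.

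## 3. CONVERGENCE ANALYSIS

We need two standard facts about polynomials of bounded degree.

**(P1)** For a vector polynomial $f$, the maximum of $\|f\|$ on $[0,1]$ and the largest norm of a coefficient agree up to constant factors. This follows from Lagrange interpolation at fixed nodes, so the constants do not depend on the dimension. Consequently, if $\|f\|\le B$ on an interval of length $h$, then $\|f^{(j)}\|\le CB/h^j$ within distance $h$ of that interval.

**(P2)** For scalar polynomials, $|f|\,|g|\le C|fg|$. Here $|\cdot|$ is either the maximum modulus on a given interval or the largest modulus of a coefficient. This inequality of Gelfond's type follows by compactness.

We also note that a continuous curve in $\mathcal A$ with $\|xy-\mu e\|<\mu$ is positive everywhere if it is positive at one point.

For $z=(x,y)>0$ put $\|(u,v)\|_z=\|u/x\|+\|v/y\|$.

**LEMMA 3.1.**

(i) *If $z,z'\in S(\theta,\mu)$, then $\|z'-z\|_z\le C\theta$.*

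(ii) *If $z$ is an arc of degree $d$ and width $\theta$ on $[a,b]$, then $x_i(\mu)y_i(\nu)\le Cb$ for $\mu,\nu\in[a,b]$. If $b\le2^{d+1}a$, the norms $\|\cdot\|_{z(\mu)}$, $\mu\in[a,b]$, agree up to a factor $C$.*

*For $\theta\le\frac12$ these constants can be taken independent of $\theta$.*

*Proof.* Put $f=x'/x$, $g=y'/y$, $A=(\sqrt f-\sqrt g)^2$, and $B=\sqrt{fg}-e$. Then $\|B\|\le\|fg-e\|\le2\theta/(1-\theta)$. Monotonicity gives

$$0\le(x'-x)^T(y'-y)=\sum_i x_iy_i(B_i^2-A_i),$$

so $\sum_iA_i\le C\theta^2$. Now (i) follows from

$$f+g-2e=A+2B,\qquad (f-g)^2=A(A+4B+4e).$$

For (ii), (P2) gives $\max x_i\cdot\max y_i\le C\max x_iy_i\le 2Cb$. Dividing by $x_i(\nu)y_i(\nu)\ge(1-\theta)a$ bounds both $x_i(\mu)/x_i(\nu)$ and $y_i(\mu)/y_i(\nu)$. ■

**LEMMA 3.2.** *Let $z$ be an arc of degree $d$ and width $\theta$ on $[a,b]$, with $b\le2a$. Let $\nu\in[a,b]$ and $z'\in S(\theta,\nu)$. Let $\ell$ be a scalar polynomial of degree at most $d$ with $|\ell|\le1$ on $[a,b]$. Then the residual $r(\mu)$ of $z(\mu)+\ell(\mu)(z'-z(\nu))$ satisfies*

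$$\|r(\mu)-r(\nu)\|\le Cb\,\frac{|\mu-\nu|}{b-a}\qquad\text{for }|\mu-\nu|\le b-a .$$

*Proof.* Write $(u,v)=z'-z(\nu)$. By Lemma 3.1, $\|(u,v)\|_{z(\mu)}\le C$ on $[a,b]$. Hence

$$r=(xy-\mu e)+xy\left(\ell\,\frac ux+\ell\,\frac vy+\ell^2\,\frac ux\,\frac vy\right)$$

has norm at most $Cb$ there. Apply (P1) to bound $r'$. ■

**PROPOSITION 3.1.** *For any widths $\eta,\theta\in(0,1)$, we have $N_d(\eta)\le C(N_d(\theta)+L)$.*

*Proof.* Cut an optimal partition for width $\theta$ at the points $2^{-j}\mu_0$. This adds at most $L/\log2$ intervals, and each interval $[a,b]$ now has $b\le2a$. For $\nu\in[a,b]$, apply Lemma 3.2 with $\ell=1$ and with $z'$ the central point at $\nu$. Then $r(\nu)=0$, so the shifted polynomial is an arc of width $\eta$ on the part of $[a,b]$ where $|\mu-\nu|\le c(b-a)$. A bounded number of these arcs cover $[a,b]$. ■

Call iteration $k$ *blocked* if $h_{k+1}<\min\{2h_k,\mu_k/2\}$.

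**PROPOSITION 3.2.** *If $\theta=\theta_d$ is sufficiently small in terms of $d$, then:*

(i) *$h_{k+1}\ge ch_k$ for all $k\ge0$.*

(ii) *Iteration $k$ is not blocked if $[\mu_{k+1},\mu_{k-d}]$ carries an arc of degree $d$ and width $\theta^2$.*

*Proof.* The polynomial $Z_0$ is constant. Its residual on $[\mu_0-h_0,\mu_0]$ has norm at most $2\theta^2\mu_0\le\theta\mu$, so $h_1\ge h_0$. For $k\ge1$,

$$Z_k(\mu)=Z_{k-1}(\mu)+\ell(\mu)\bigl(z^k-Z_{k-1}(\mu_k)\bigr),\qquad \ell(\mu)=\prod_{j=k-d}^{k-1}\frac{\mu_j-\mu}{\mu_j-\mu_k},$$

and $0\le\ell\le1$ on $[\mu_k,\mu_{k-1}]$. By Lemma 3.2, the residual of $Z_k$ at $\mu_k-h$ has norm at most $(\theta^2+Ch/h_k)\mu_k$ for $0\le h\le h_k$. This is at most $\theta\mu_k/2$ when $h\le ch_k$. Since $h_k\le\mu_k$, the step $ch_k$ is admissible for small $c$. This proves (i).

For (ii), let $\ell_j$ be the Lagrange basis polynomials of the nodes $\mu_{k-d},\dots,\mu_k$. Each gap between nodes is at most twice the preceding one. Hence $\mu_i-\mu_{k+1}\le2^{d+1}|\mu_i-\mu_j|$ for distinct nodes, and $|\ell_j(\mu_{k+1})|\le2^{d(d+1)}$. If $z$ is the given arc, then

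$$Z_k(\mu_{k+1})-z(\mu_{k+1})=\sum_j\ell_j(\mu_{k+1})\bigl(z^j-z(\mu_j)\bigr).$$

Since $\mu_{k-d}\le2^{d+1}\mu_{k+1}$, Lemma 3.1 bounds this vector by $C_1\theta^2$ in the norm at $z(\mu_{k+1})$. The residual of $Z_k(\mu_{k+1})$ therefore has norm at most $C_2\theta^2\mu_{k+1}$. Both constants depend only on $d$. Choose $\theta<1/C_2$. The residual constraint in Step 2 is then strict at $\mu_{k+1}$, so the step equals its cap. ■

**THEOREM 3.1.** *For every $d\ge1$ and $\eta\in(0,1)$,*

$$N_d(\theta_d)\le K_d\le C\bigl(N_d(\eta)+L+\log n\bigr).$$

*Proof.* The left inequality is immediate from Step 2.

For the right one, partition $I$ into $N=N_d(\theta_d^2)$ intervals carrying arcs. Consider a blocked iteration $k$ other than the first $d$ and the last. By Proposition 3.2(ii), the interval $(\mu_{k+1},\mu_{k-d})$ contains a partition point. Each point lies in at most $d+1$ such intervals, so at most $(d+1)N$ iterations are blocked.

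At most $1+L/\log2$ iterations halve $\mu$. Each remaining iteration doubles the step. No iteration shrinks the step by more than a constant factor, and all steps are at most $\mu_0$. Therefore

$$K_d\le C(N+L)+\log_2(\mu_0/h_0).$$

Proposition 3.1 completes the proof. ■

For $d=1$ this is a counterpart for secants of the instancewise estimates in [2, 10, 13]. We use it to transfer bounds on arcs to bounds on Newton steps.

## 4. THE LOWER BOUND

Let $z$ be an arc of degree $D$ and width $\theta$ on $[a,b]$. Put

$$\lambda=\frac{b-a}{b},\qquad s=1+\sqrt n\,\lambda,\qquad \mu=b(1-\lambda t)\quad(0\le t\le1).$$

Rescale the arc by setting

$$u(t)=x(\mu)\sqrt{\frac{y(b)}{b\,x(b)}}=\sum_{m=0}^Du_mt^m,\qquad v(t)=y(\mu)\sqrt{\frac{x(b)}{b\,y(b)}}=\sum_{m=0}^Dv_mt^m .$$

Then $u_0=v_0$ has entries in $[\sqrt{1-\theta},\sqrt{1+\theta}\,]$, and

$$u(t)v(t)=(1-\lambda t)e+r(t),\qquad \|r(t)\|\le\theta\mu/b. \tag{3}$$

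By (P1), the coefficients $r_m$ of $r$ satisfy $\|r_m\|\le C$. By Lemma 3.1(ii), the entries of $u$ and $v$ are bounded by $C$ on $[0,1]$.

For $m\ge1$, the coefficient of $t^m$ in $y$ is $M$ times that in $x$. Thus $u_m^Tv_m\ge0$, and so $\|u_m\|^2+\|v_m\|^2\le\|u_m+v_m\|^2$. The coefficient of $t^m$ in $uv$ is

$$(uv)_m=u_0(u_m+v_m)+\sum_{j=1}^{m-1}u_jv_{m-j}.$$

Consequently

$$\|u_m\|+\|v_m\|\le C\Bigl(\|(uv)_m\|+\sum_{j=1}^{m-1}\|u_jv_{m-j}\|\Bigr). \tag{4}$$

The main step is to use the identity (3) far outside $[0,1]$.

**LEMMA 4.1.** *For $1\le m\le D$, we have $\|u_m\|+\|v_m\|\le Cs^{(2D-m)/(2D-1)}$.*

*Proof.* Put

$$R=s^{1/(2D-1)},\qquad E=R^{2D}=sR,\qquad U_m=R^mu_m,\qquad V_m=R^mv_m.$$

We must show that $\|U_m\|+\|V_m\|\le CE$.

Let $\varepsilon_i=\max_m|r_{m,i}|$, so that $\|\varepsilon\|\le C$. Apply the coefficient form of (P2) to the $i$th components of $u(Rt)$ and $v(Rt)$. By (3),

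$$|U_{j,i}|\,|V_{k,i}|\le C(1+\lambda R+\varepsilon_iE),\qquad 0\le j,k\le D. \tag{5}$$

Suppose first that $\lambda R\ge1$. Taking $k=0$ or $j=0$ in (5) gives

$$\|U_m\|+\|V_m\|\le C(\sqrt n\,\lambda R+E)\le CE .$$

Now suppose that $\lambda R<1$. If $\varepsilon_iE\ge1$, then (5) gives $|U_{j,i}V_{k,i}|\le C\varepsilon_iE$. If $\varepsilon_iE<1$, then (5) with $k=0$ gives $|U_{j,i}|\le C$. Together these yield

$$\|U_jV_k\|\le C(E+\|V_k\|).$$

By (3), $R^m\|(uv)_m\|\le CR^m+\sqrt n\,\lambda R\le CE$. Multiplying (4) by $R^m$, we obtain

$$\|U_m\|+\|V_m\|\le CE+C\sum_{k=1}^{m-1}\|V_k\|.$$

Induction on $m$ finishes the proof. ■

**PROPOSITION 4.1.** *Let $1\le d<D$ and $\theta<\theta'<1$. Then $[a,b]$ can be partitioned into at most $Cs^\alpha$ intervals carrying arcs of degree $d$ and width $\theta'$.*

*Proof.* By Lemma 4.1 and (1),

$$\|u^{(d+1)}(t)\|+\|v^{(d+1)}(t)\|\le Cs^{(d+1)\alpha}\qquad(0\le t\le1).$$

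Put $\tau=1-t$, and note that $\mu/b\ge\tau$. Take an integer $p$ and the nodes $\tau_j=(j/p)^2$, $0\le j\le p$. On $[\tau_j,\tau_{j+1}]$, replace the arc by its Taylor polynomial of degree $d$ at $\tau_j$. This polynomial lies in $\mathcal A$ and is positive at $\tau_j$. On that interval,

$$\tau-\tau_j\le\frac2p,\qquad (\tau-\tau_j)^2=(\sqrt\tau-\sqrt{\tau_j})^2(\sqrt\tau+\sqrt{\tau_j})^2\le\frac{4\tau}{p^2}.$$

Since $d\ge1$, the Taylor remainders of $u$ and $v$ have norm at most $\delta\tau$, where $\delta=C(s^\alpha/p)^{d+1}$. The entries of $u$ and $v$ are bounded, so the product $uv$ changes by at most $C(\delta+\delta^2)\tau$ in norm. For $p=\lceil C's^\alpha\rceil$ with $C'$ large, this is at most $(\theta'-\theta)\mu/b$. ■

**THEOREM 4.1.** *Let $1\le d<D$ and $0<\theta<\theta'<1$. For every LCP satisfying* (i) *and* (ii) *of Section 2, and every interval $I$,*

$$N_d(\theta')\le C\,T^\alpha N_D(\theta)^{1-\alpha},\qquad N_d(\theta')\le C\,n^{\alpha/2}N_D(\theta). \tag{6}$$

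*If $L\ge\log2$, then also*

$$K_d\le C\,T^\alpha K_D^{1-\alpha},\qquad K_d\le C\,n^{\alpha/2}K_D. \tag{7}$$

*Proof.* Apply Proposition 4.1 to the $N=N_D(\theta)$ intervals of an optimal partition. This gives $N_d(\theta')\le C\sum_js_j^\alpha$. Since $1-a/b\le\log(b/a)$, we have $\sum_j s_j\le N+\sqrt n\,L\le CT$ by (2). Hölder's inequality gives the first bound in (6). The second follows from $s_j\le2\sqrt n$.

For (7), use Theorem 3.1 in the forms $K_d\le C(N_d(\frac12)+L+\log n)$ and $N_D(\frac14)\le K_D$. The additive terms are absorbed, because $L\le\min\{K_D,T\}$ and $\log n\le Cn^{\alpha/2}\le CT^\alpha$. ■

Since $1/(1-\alpha)=(1+1/d)(1-1/(2D))$, the first bound in (6) can be written as

$$\frac{T}{N_D(\theta)}\le C\left(\frac{T}{N_d(\theta')}\right)^{(1+1/d)(1-1/(2D))}.$$

For $d=1$ the exponent is $2-1/D$. We next show that a free choice of parameter raises it only to $2$, if each halving of $\mu$ is charged one step.

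Consider polynomial curves $z(t)$, $0\le t\le1$, of degree at most $D$, with $z(t)\in S(\theta,\mu(t))$ for $\mu(t)=x(t)^Ty(t)/n$. This is exactly the neighborhood used in [4]. Let $\tilde N_D(\theta)$ be the least number of such curves for which the ranges of $\mu(t)$ cover $I$.

**THEOREM 4.2.** *For $D\ge1$ and $0<\theta<\theta'<1$,*

$$N_1(\theta')\le C\,T^{1/2}\bigl(\tilde N_D(\theta)+L\bigr)^{1/2}.$$

*The exponent of $T$ cannot be lowered.*

*Proof.* Discard curves on which $\mu(t)$ is constant, and split each other curve into at most $2D$ pieces on which it is monotone. Trim the pieces so that their ranges partition $I$, and cut at the values $2^{-j}\mu_0$. We obtain $N\le C(\tilde N_D(\theta)+L)$ pieces, each with a range $[a,b]$ such that $b\le2a$. By (2), we may assume that $N\le T$.

Reparametrize a piece affinely over $[0,1]$ with $\mu(0)=b$, and define $\lambda,s,u,v$ as before. By (P2) and (P1), the entries of all coefficients $u_j,v_j$ are bounded. Also $\|u(t)v(t)-u_0v_0\|\le2s$ on $[0,1]$, so $\|(uv)_m\|\le Cs$ for $m\ge1$. Inequality (4) still holds, and induction gives $\|u_m\|+\|v_m\|\le Cs$ for $m\ge1$. Applying (P1) to $\mu(t)-b$ as well, we get

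$$\|u''\|+\|v''\|+\sqrt n\,|\mu''|/b\le Cs .$$

Interpolate $z(t)$ and $\mu(t)$ linearly on $p=\lceil C'\sqrt s\,\rceil$ equal subintervals. The residual and $\mu$ change by at most $Cbs/p^2$. For large $C'$, each chord, parametrized by the interpolated $\mu$, is therefore an arc of degree $1$ and width $\theta'$. Summing over the pieces gives $N_1(\theta')\le C\sum_j\sqrt{s_j}\le C\sqrt{NT}$.

For sharpness take $M$ to be the identity, $q=0$, and $I=[\frac12,1]$. The path $x=y=\sqrt\mu\,e$ is a segment, so $\tilde N_D(\theta)=1$. Along an arc of degree $1$ in $\mu$, the mean of the $x_i$ is an affine function within $C/\sqrt n$ of $\sqrt\mu$, by Lemma 3.1(i). Taking a second difference shows that its interval has length at most $Cn^{-1/4}$. ■

## 5. EXAMPLES

The extremal problems for Theorem 4.1 come from factoring $1-w^{2D-1}$.

**LEMMA 5.1.** *For $D\ge2$ there are real polynomials $P(w)=\sum_{j=0}^DP_jw^j$ and $Q(w)=\sum_{j=0}^{D-1}Q_jw^j$, with all these coefficients nonzero, such that $P_0=Q_0=1$ and $PQ=1-w^{2D-1}$.*

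*Proof.* Let $\zeta=\exp(2\pi i/(2D-1))$, and let $g$ be the odd one of $D$ and $D-1$. Split the factors $1-\zeta^kw$ of $1-w^{2D-1}$ into those with $|k|\le(g-1)/2$ and the rest. Each group is closed under conjugation and has consecutive exponents.

By the Gaussian binomial theorem, the coefficient of $w^j$ in a product of $m$ consecutive factors has modulus

$$\prod_{l=1}^{j}\left|\frac{1-\zeta^{m-l+1}}{1-\zeta^l}\right|.$$

This is nonzero for $0\le j\le m\le D<2D-1$. ■

For real $p$, the scalar pair

$$x(\mu)=P(p\mu),\qquad y(\mu)=\mu Q(p\mu) \tag{8}$$

has residual $-p^{2D-1}\mu^{2D}$. We want to fit several such pairs into one monotone LCP. For this purpose, define the symmetric $D\times D$ matrix

$$G(p)_{jk}=(P_jQ_{k-1}+P_kQ_{j-1})\,p^{j+k-1}.$$

**LEMMA 5.2.** *There are nonzero reals $p_1,\dots,p_r$, with repetitions allowed, such that $\sum_iG(p_i)$ is positive definite.*

*Proof.* We use downward induction on $j$. Suppose that a nonnegative combination $H$ of matrices $G(p)$ is positive definite on the indices $j+1,\dots,D$. For $j=D$ take $H=0$.

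Let $p\to0$ with the sign of $P_jQ_{j-1}$. On the indices $j,\dots,D$, the matrix $|p|^{1-2j}G(p)$ tends to a matrix whose only nonzero entry is $2|P_jQ_{j-1}|$, in position $(j,j)$. By the Schur complement criterion, adding a large multiple of this limit to $H$ makes that block positive definite. The same multiple of $|p|^{1-2j}G(p)$ does so for small $p\ne0$.

At $j=1$ we have a positive definite combination. Approximate its weights by rationals and clear denominators. ■

**THEOREM 5.1.** *Fix $D\ge2$ and $\theta\in(0,1)$. For infinitely many $n$ there is a strictly feasible monotone LCP of size $n$ with the following property. For $\mu_0=1$, every $0<\mu_*\le\frac12$, every $1\le d<D$, and every $\theta'\in(0,1)$,*

$$N_D(\theta)=1,\qquad N_d(\theta')\ge c\,n^{\alpha/2}.$$

*Hence $K_D\le C(L+\log n)$ and $K_d\ge cn^{\alpha/2}$. None of the inequalities* (6), (7) *holds with a smaller $\alpha$.*

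*Proof.* Take $k$ copies of each pair (8) with $p=\sigma p_i$, $1\le i\le r$. Thus $n=kr$. Choose $\sigma>0$ so that

$$\sigma^{2D-1}\Bigl(k\sum_ip_i^{4D-2}\Bigr)^{1/2}=\theta .$$

Then $\sigma$ is a constant multiple of $n^{-1/(4D-2)}$. The resulting curve $z(\mu)$ has residual of norm $\theta\mu^{2D}\le\theta\mu$ on $(0,1]$. It is positive for small $\mu>0$, and hence on all of $(0,1]$.

Write $x(\mu)=e+X\phi(\mu)$ and $y(\mu)=Y\phi(\mu)$, where $\phi(\mu)=(\mu,\dots,\mu^D)^T$ and $X,Y$ are $n\times D$ matrices. Put $W=Y^TX$ and $\Lambda=\operatorname{diag}(\sigma,\dots,\sigma^D)$. Then

$$W+W^T=k\sigma^{-1}\Lambda\Bigl(\sum_iG(p_i)\Bigr)\Lambda$$

is positive definite. So $W$ is invertible, and $W^{-1}$ has a positive definite symmetric part. Define

$$M=YW^{-1}Y^T,\qquad q=-Me .$$

This $M$ is positive semidefinite and satisfies $MX=Y$. Hence $z(\mu)\in\mathcal A$, which proves that $N_D(\theta)=1$.

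Let $\hat z$ be an arc of degree $d$ and width $\theta'$ on $[a,a+h]\subset[\frac12,1]$. The entries of $y(\mu)$ are bounded, so Lemma 3.1(i) gives $\|\hat y-y\|\le C$ on this interval. Since $\hat y^{(d+1)}=0$, (P1) gives $h^{d+1}\|y^{(d+1)}(a)\|\le C$.

The entries of $y^{(d+1)}(a)$ are $(d+1)!\,Q_d(\sigma p_i)^d+O(\sigma^{d+1})$, and $Q_d\ne0$. Thus, for large $n$,

$$\|y^{(d+1)}(a)\|\ge c\sqrt n\,\sigma^d\ge c\,n^{(d+1)\alpha/2}.$$

Therefore $h\le Cn^{-\alpha/2}$, which gives the bound on $N_d(\theta')$. The remaining claims follow from Theorem 3.1 and the choice $\mu_*=\frac12$. ■

REMARK 3. For $D=2$ a linear program suffices. Take $n/2$ copies of the skew-symmetric system $y_+=(1-x_-)/\sigma$, $y_-=(x_+-1)/\sigma$, with $\sqrt n\,\sigma^3=\theta$. It contains the curve

$$x_\pm=1\pm\sigma\mu+\sigma^2\mu^2,\qquad y_\pm=\mu(1\mp\sigma\mu),\qquad x_\pm y_\pm=\mu\pm\sigma^3\mu^4 .$$

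The same argument gives $N_2(\theta)=1$ and $N_1(\theta')\ge cn^{1/6}$.

In Theorem 5.1 a single arc does all the work. For the quadratic case proposed in [4], we now show that the bound is also nearly attained over arbitrarily many steps. The construction doubles the number of turns with each new pair of variables, in the spirit of the Klee–Minty cubes used in [3].

**THEOREM 5.2.** *Fix $\theta,\theta'\in(0,1)$. For every sufficiently large integer $R$ and every power of two $F\ge R^3$, there is a strictly feasible monotone LCP such that, on $I=[1,4]$,*

$$cFR^3\le T\le CFR^3,\qquad N_1(\theta')\ge cFR,\qquad N_2(\theta)\le CF\log R .$$

*Thus the speedup of degree $1$ is at most $CR^2$, while that of degree $2$ is at least $cR^3/\log R$.*

*Proof.* Write $F=2^J$, $B=R^3$, $A_j=2^{J-j}B$, and $H=2FB$. We use three groups of pairs.

- There are $H^2$ *clock* pairs with $y=x$. Let $t$ be the mean of their $x$-values, and put $u_0=H(t-\frac32)$.
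- There are $J$ *folding* pairs with $x_j-y_j=2u_j$, $0\le j<J$, where $u_{j+1}=\frac12(x_j+y_j)-A_{j+1}$.
- There are $R^8$ *output* pairs with $x-y=2\xi$, where $\xi=u_J/R^4$.

These equations define $y$ recursively as an affine function of $x$. Consider a difference of two solutions. The clock pairs contribute at least $H^2(\Delta t)^2=(\Delta u_0)^2$ to $\Delta x^T\Delta y$. Folding pair $j$ contributes $(\Delta u_{j+1})^2-(\Delta u_j)^2$. The output pairs contribute at least $-(\Delta u_J)^2$. The sum is nonnegative, so the LCP is monotone. Its size is $n=H^2+J+R^8$, which gives the bounds on $T$.

*The path.* The central point is given by

$$t=\sqrt\mu,\qquad u_{j+1}=\sqrt{\mu+u_j^2}-A_{j+1},$$

with all clock variables equal to $t$, and with $\frac12(x+y)=\sqrt{\mu+\xi^2}$ in each output pair.

Compare the $u_j$ with $w_0=u_0$, $w_{j+1}=|w_j|-A_{j+1}$. These satisfy $|w_j|\le A_j$. Let $\rho$ be the distance from $w_0$ to $B\mathbb Z$. Since $w_j\equiv\pm w_0\pmod B$, we have $|w_j|\ge\rho$.

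For $i<j$, the number $w_j$ is a $1$-Lipschitz function of $w_i$, and $w_i=0$ gives $|w_j|=A_j$. Hence $|w_i|+|w_j|\ge A_j$. So at most one index $i\le j$ has $|w_i|<A_j/2$. It follows that, apart from the smallest, the numbers $|w_i|$ in increasing order are at least $B/2,B,2B,\dots$. Since $1+\rho\le B$, this gives

$$\sum_j\frac1{1+|w_j|}\le\frac5{1+\rho}.$$

Also $|u_{j+1}-w_{j+1}|\le|u_j-w_j|+4/(1+|w_j|)$. Therefore, on the path,

$$|u_j-w_j|\le20,\qquad \sum_j\frac1{1+|u_j|}\le\frac C{1+\rho}. \tag{9}$$

*Quadratic arcs.* Fix $\nu\in I$ and a small absolute constant $\kappa>0$. Consider $\mu\in I$ with

$$|\mu-\nu|\le h:=\kappa(1+\rho(\nu))/H .$$

Note that $h\le\kappa/F$. Give all clock variables the value $t=\sqrt\nu+(\mu-\nu)/(2\sqrt\nu)$. In each folding pair, keep the smaller variable at its central value for $\nu$. The linear equations then move each $u_j$ by $\pm\delta$, where $\delta=H(t-\sqrt\nu)$ is affine in $\mu$ and $|\delta|\le\kappa(1+\rho(\nu))$. In each output pair, set $\frac12(x+y)=t+\xi^2/(2\sqrt\nu)$. This defines a quadratic curve in $\mathcal A$.

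The clock residuals have norm at most $Hh^2\le2\kappa^2$. The fixed variable of folding pair $j$ is at most $4/(1+|u_j(\nu)|)$, and the other moves by $\pm2\delta$. By (9), the folding residuals have norm at most $C\kappa+Jh\le C\kappa$. Each output residual equals

$$(t^2-\mu)+\xi^2\Bigl(\frac t{\sqrt\nu}-1\Bigr)+\frac{\xi^4}{4\nu}.$$

For large $R$ and small $\kappa$ we have $|\xi|\le1.1/R$. The output residuals then have norm at most

$$R^4h^2+2R^2h+0.37\le C\kappa+0.37 .$$

For small $\kappa$ the total is below $\frac12$. Each pair has a positive product and at least one positive member, so the curve is an arc of width $\frac12$.

In the variable $w_0$, this arc covers a neighborhood of radius at least $\kappa(1+\rho)/4$ within $[-FB,FB]$. Hence $C\log B$ arcs cover each of the $2F$ intervals between consecutive multiples of $B$. Proposition 3.1 now gives $N_2(\theta)\le CF\log R$.

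*Linear arcs.* Take an arc of degree $1$ and width $\theta'$ on a subinterval of $I$ of length $l\le1/F$. By Lemma 3.1(i), the mean of $\frac12(x+y)$ over its output pairs is an affine function within $CR^{-4}$ of the central value $\sqrt{\mu+\xi^2}$. By (9) and $|\xi|\le C/R$, it is also within $CR^{-4}$ of

$$g(\mu)=\sqrt\mu+\frac{w_J(\mu)^2}{2R^8\sqrt\mu}.$$

The corners of $w_J$ occur where $w_0\in B\mathbb Z$, so they are at least $1/F$ apart in $\mu$. On a subinterval of length $l/2$ we thus have $w_J=\pm H\sqrt\mu+\text{const}$. There $H/4\le|w_J'|\le H/2$, $|w_J''|\le H/4$, and $|w_J|\le B=H/(2F)$. For large $R$ this gives $g''\ge cH^2/R^8$.

A second difference now yields $l^2H^2/R^8\le CR^{-4}$, that is, $l\le C/(FR)$. For large $R$ this excludes $l=1/F$, and hence all longer intervals. So $N_1(\theta')\ge cFR$. ■

## 6. CONCLUSIONS

For predictors that are polynomial in $\mu$ and remain in a Euclidean neighborhood, both proposals of [4] have precise limits. Linear extrapolation before every Newton step, with adaptive steps, matches every linear predictor on every problem, up to a constant factor and an additive term $O(L+\log n)$. Quadratic extrapolation can raise the speedup over the short-step method to the power $3/2$, and degree $D$ to the power $2-1/D$. No larger power is possible.

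Our constants depend on the degree, so the results do not cover degrees that grow with $n$. They do not cover wide neighborhoods either. The quadratic bound is attained by linear programs, but for $D\ge3$ our examples use general monotone matrices. We do not know whether linear programs obey a smaller exponent in that case.
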